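# THE EXACT COMPLEXITY EXPONENT OF DETERMINISTIC LOCAL OPTIMIZATION FOR REGULAR SEMI-INFINITE DESIGN PROBLEMS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how many function evaluations a deterministic algorithm needs, in the worst case, to solve locally a nonconvex program with $n\ge2$ variables and functional inequality constraints indexed by a cube of dimension $\nu\ge1$. The dimensions are fixed, the feasible set is bounded, the data have bounded Lipschitz gradients, and a uniform constraint qualification holds. The task is to find a feasible design which cannot be improved by more than $\varepsilon^2$ within distance $\varepsilon$. The number of evaluations is $\varepsilon^{-\nu}$ for $n\le\nu+2$, $\varepsilon^{-\nu-1/2}$ for $n=\nu+3$, and $\varepsilon^{-\nu-2(n-2)/(n+\nu)}$ for $n\ge\nu+4$. The lower bounds hold once the smoothness bound is at least, and the qualification margin at most, an absolute constant.

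## 1. Introduction

A specification which must hold over a range of frequencies, times or tolerances leads to a problem of the form

$$\underline P:\ \min\{f(z)\mid \phi^\ell(z,\omega)\le0,\ \omega\in\Omega,\ \ell=0,1,\dots,q\},\tag{1}$$

where $z\in\mathbb R^n$ and $\Omega=[0,1]^\nu$, with $n\ge2$, $\nu\ge1$, $q\ge1$. Conventional constraints are those which do not depend on $\omega$. We take $\phi^0(z,\omega)=\|z\|^2-1$, so that the design parameters are bounded. No convexity in $z$ or concavity in $\omega$ is assumed.

Mayne, Polak and Trahan [Ref. 1] pointed out that solving $\underline P$ involves one infinite process nested in another, since every trial design calls for a global search of $\Omega$. They made the method of outer approximations [Ref. 2] implementable by truncating both processes, and proved convergence for any truncation function tending to infinity. This leaves open how the precision should be scheduled and what the nesting costs. Checking one design to accuracy $\varepsilon^2$ takes about $\varepsilon^{-\nu}$ evaluations, and a descent method may visit about $\varepsilon^{-2}$ designs. The obvious bound is therefore $\varepsilon^{-\nu-2}$.

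He and Polak [Ref. 3] and Royset and Pee [Ref. 4] optimized the schedule within given families of discretization methods, and Still [Ref. 5] estimated the discretization error. The recent nonconvex complexity bounds in [Refs. 6,7] assume concavity, or a Łojasiewicz type condition, in $\omega$. For a single smooth function in fixed dimension, Vavasis [Ref. 8], Bubeck and Mikulincer [Ref. 9], and Hollender and Zampetakis [Ref. 10] improved on steepest descent. The last two works enclose the iterates by walls, as Llewellyn, Tovey and Trick [Ref. 11] did on graphs. Sharp bounds for stationary points in that setting appear in [Refs. 12,13]. There, each exact function value has unit cost. In $\underline P$ the cost of a constraint value depends on its accuracy, and an algorithm can distribute its evaluations over $z$ and $\omega$ as it pleases.

In this paper we find the exponent for $\underline P$ in every pair of dimensions. Call $z$ an *$\varepsilon$-solution* if it is feasible and $f(y)\ge f(z)-\varepsilon^2$ for all feasible $y$ with $\|y-z\|\le\varepsilon$. Let $N(\varepsilon)$ be the least number of evaluations with which a deterministic algorithm finds an $\varepsilon$-solution of every problem with smoothness bound $L$ and constraint qualification margin $\sigma$ (Assumptions 2.1 and 2.2). Let

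$$\gamma\triangleq\begin{cases}0,& n\le\nu+2,\\ 1/2,& n=\nu+3,\\ 2(n-2)/(n+\nu),& n\ge\nu+4.\end{cases}\tag{2}$$

Theorems 2.1 and 3.1 show that, for fixed $n,\nu,q$, $L\ge1500$ and $\sigma\le1/10$,

$$N(\varepsilon)=\varepsilon^{-\nu-\gamma}\quad\text{up to constants and powers of }\log(1/\varepsilon).\tag{3}$$

The upper bound needs no such restriction on $L$ and $\sigma$. For $n\le\nu+1$ the entire design costs a constant number of feasibility checks. For $n=3$, $\nu=1$, the dimensions of the controller example in [Ref. 1], it costs $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ instead of $O(\varepsilon^{-3})$. The obvious exponent $\nu+2$ is never the right one, but it is the limit as $n\to\infty$.

There were two obstacles. (i) For the upper bound we use the walls of [Refs. 9,10], but we cannot afford to search $\Omega$ all over a wall. We place the walls transversally to the boundary of the feasible set. Then $\Omega$ needs to be searched accurately only near a set of dimension $n-2$, on a grid matched to the size of the enclosed region. (ii) For the lower bound we must defeat searches of $\Omega$ at all precisions simultaneously, with one smooth function. We construct a resisting oracle which conceals the maximizing $\omega$ at every scale while the minimizing design moves away from the places examined. Its hierarchy of escapes is in the spirit of the strategies for Conway's angel in three dimensions [Refs. 14,15].

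## 2. The Algorithm

Let $\psi(z)\triangleq\max_{\ell}\max_{\omega\in\Omega}\phi^\ell(z,\omega)$ and $F\triangleq\{z\mid\psi(z)\le0\}$. We write $B(z,r)$ for a closed Euclidean ball. The constants $L\ge4$ and $\sigma\in(0,1]$ are known.

**Assumption 2.1:** On $B(0,2)\times\Omega$ the functions $f$ and $\phi^\ell$ are continuously differentiable. Their gradients with respect to all the variables have norm at most $L$ and Lipschitz constant $L$. □

**Assumption 2.2:** $F\ne\emptyset$, and for each $z\in F$ there is a unit vector $d$ such that $\langle\nabla_z\phi^\ell(z,\omega),d\rangle\le-\sigma$ whenever $\phi^\ell(z,\omega)\ge-\sigma$. □

By compactness, such a $\sigma$ exists whenever the active gradients are positively linearly independent at every feasible point, as in Assumption A2 of [Ref. 1].

An *evaluation* returns the values and gradients of $f$ and all the $\phi^\ell$ at one point $(z,\omega)$. Other computation is not counted. Constants in $O(\cdot)$ depend only on $n,\nu,L,\sigma$, and $\varepsilon$ is sufficiently small in terms of these.

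We first relate $\varepsilon$-solutions to the optimality function of [Ref. 1]. At a feasible $z$ this is $\theta_\Omega(z)=\min_h\{\frac12\|h\|^2+m(h)\}$, where $m(h)$ is the maximum of $\langle\nabla f(z),h\rangle$ and of all $\phi^\ell(z,\omega)+\langle\nabla_z\phi^\ell(z,\omega),h\rangle$.

**Proposition 2.1:** Every $\varepsilon$-solution satisfies $\theta_\Omega(z)\ge-A^2\varepsilon^2$, where $A=1+L/2$.

**Proof:** If $\|h\|\le\varepsilon$ and $m(h)<-A\varepsilon^2$, then $z+h$ is feasible and $f(z+h)<f(z)-\varepsilon^2$, which is excluded. Since $m$ is convex and $m(0)=0$, we have $m(h)\ge-A\varepsilon\max\{\varepsilon,\|h\|\}$ for all $h$. The bound follows. □

Next we construct coordinates in which every axis crosses the boundary of $F$ transversally. Let $r\triangleq\sigma/(8L)$ and $s_k\triangleq2^{-k}r/n$.

**Proposition 2.2:** There is a constant $K\ge1$ such that $O(1)$ evaluations produce a point $x_0\in F$ and $O(1)$ *centers* $c\in B(0,1)$, each with a basis $e_1,\dots,e_n$ of unit vectors, having the following properties. Here $|\cdot|_c$ is the maximum norm in the basis of $c$.

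(i) $\|z\|/n\le|z|_c\le K\|z\|$ for all $z$.

(ii) Each $z\in F$ satisfies $|z-c|_c\le s_0/4$ for some center $c$.

(iii) If $t\ge0$ and $z,z+te_i\in B(c,r)$, then

$$\psi(z+te_i)\le\max\{-\sigma/2,\ \psi(z)-\sigma t/4\}.\tag{4}$$

**Proof:** Fix a basis of unit vectors lying within $2r$ of one unit vector. All bases will be rotations of this one, which determines $K$ and gives (i).

Take an $s_0/(4K)$-net of $B(0,1)$ and an $r$-net $\Omega'$ of $\Omega$. Retain a net point $c$ as a center if there is a unit $d$ such that $\langle\nabla_z\phi^\ell(c,\omega),d\rangle\le-3\sigma/4$ for all $\ell$ and $\omega\in\Omega'$ with $\phi^\ell(c,\omega)\ge-3\sigma/4$. Since $Lr=\sigma/8$, Assumption 2.2 shows that every net point within $r$ of $F$ is retained. This gives (ii).

For a retained $c$, any $z\in B(c,r)$ and any $\omega\in\Omega$, comparison with the nearest point of $\{c\}\times\Omega'$ shows that $\phi^\ell(z,\omega)\ge-\sigma/2$ implies $\langle\nabla_z\phi^\ell(z,\omega),d\rangle\le-\sigma/2$. Rotate the basis so that $\|e_i-d\|\le2r$. Each $\phi^\ell(\cdot,\omega)$ then decreases along $e_i$ at rate at least $\sigma/4$ wherever it is at least $-\sigma/2$. This proves (4).

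By (ii) and (4), some point has $\psi\le-\sigma r/8$. Fixed grids in $z$ and $\omega$ therefore yield a point whose feasibility is certified by the Lipschitz bound. □

A *$c$-box* is a product of closed intervals in the basis of $c$. For a $c$-box $Q$, let $Q^\delta$ be the $c$-box obtained by extending each interval by $\delta$ at both ends.

The Master Algorithm calls a subalgorithm $\mathrm{Scan}(W,x,\tau,\eta)$, given in Appendix A. Here $W\subset B(c,3r/4)$ is a $c$-box whose sides are at most $s\le1$, with one side at most $\delta$. Also $\tau\in[0,1]$, and $\eta>0$ is small. By Theorem A1, the subalgorithm uses

$$O\big(\eta^{-\nu/2}(1+\delta/\sqrt\eta)(1+s/\sqrt\eta)^{n-2}\big)\tag{5}$$

evaluations. It either reports correctly that $W\cap F=\emptyset$, or returns a point $y\in F$, within distance $\eta$ of $W$, such that

$$f(y)+\tau\|y-x\|\le f(z)+\tau\|z-x\|+\eta\qquad\forall z\in W\cap F.\tag{6}$$

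A *descent step* from $x\in F$ is defined as follows. Choose a center $c$ for $x$ as in Proposition 2.2(ii), and let

$$y=\mathrm{Scan}(\{z: |z-x|_c\le K\varepsilon\},x,0,\varepsilon^2/2).$$

If $f(y)\ge f(x)-\varepsilon^2/2$, then $x$ is an $\varepsilon$-solution by (6), and the computation stops. Otherwise replace $x$ by $y$. A descent step costs $O(\varepsilon^{-\nu})$ evaluations and has length at most $2nK\varepsilon$.

The precision schedule is

$$\eta_k\triangleq\begin{cases}\lambda\varepsilon s_ka_k,& n\le\nu+3,\\ s_k^\beta\varepsilon^{2-\gamma}+\varepsilon^2,& n\ge\nu+4,\end{cases}\qquad a_k\triangleq s_k^\beta+(\varepsilon/s_k)^\beta+\frac1{\log(1/\varepsilon)},\tag{7}$$

where $\beta\triangleq1/(2n+2\nu)$. The sum of the $a_k$ over all $k$ with $s_k>\varepsilon$ is $O(1)$. We choose the constant $\lambda>0$ so that $8K\lambda$ times this sum is at most $1/2$. Finally, let $\delta_k\triangleq K(2nK\varepsilon+\eta_k)$. Both $\eta_k$ and $\delta_k$ decrease with $k$, and $\eta_0\to0$ as $\varepsilon\to0$.

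**Master Algorithm**

**Data:** $\varepsilon$, $L$, $\sigma$.

**Step 0:** Compute the centers and $x_0$. Set $k=0$, $Q_0=\mathbb R^n$, $\tau_0=0$.

**Step 1:** If $s_k\le\varepsilon$, compute $y=\mathrm{Scan}(Q_k,x_k,\tau_k,\varepsilon^2/2)$. Output whichever of $y$ and $x_k$ has the smaller value of $f+\tau_k\|\cdot-x_k\|$, and stop. If $s_k>\varepsilon$, go to Step 2.

**Step 2:** Form $O(1)$ *candidate* cubes of side $s_k$. If $k=0$, take the $c$-cube centered at $c$ for each center $c$. If $k\ge1$, then $Q_k$ is a $c$-box; take $c$-cubes such that each point of $Q_k$ is within $s_k/4$, in $|\cdot|_c$, of the midpoint of one of them.

**Step 3:** For each candidate $C$, cover $C^{\delta_k}\setminus C$ by the $2n$ slabs of thickness $\delta_k$ along the faces of $C^{\delta_k}$. For each slab $S$ meeting $Q_k$, call $\mathrm{Scan}(S\cap Q_k,x_k,\tau_k,\eta_k)$. Let $x'$ minimize $f+\tau_k\|\cdot-x_k\|$ among $x_k$ and the points returned.

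**Step 4:** If $n\le\nu+3$, set $x_{k+1}=x'$ and $\tau_{k+1}=\tau_k+8K\eta_k/s_k$. Otherwise obtain $x_{k+1}$ from $x'$ by $\lceil2\eta_k/\varepsilon^2\rceil$ descent steps, and set $\tau_{k+1}=0$.

**Step 5:** Choose a candidate $C$ whose midpoint is within $s_k/4$ of $x_{k+1}$ in the norm of its basis. Set $Q_{k+1}=Q_k\cap C$, set $k=k+1$, and go to Step 1. □

The choice of $\lambda$ ensures that $\tau_k\le\varepsilon/2$. The candidates for $k=0$ lie in the balls $B(c,r/2)$, so every box scanned lies in its ball $B(c,3r/4)$.

**Lemma 2.1:** The Master Algorithm is well defined and outputs an $\varepsilon$-solution.

**Proof:** We show by induction that $x_k\in Q_k\cap F$ and

$$f(y)+\tau_k\|y-x_k\|>f(x_k)\qquad\forall y\in F\cap(Q_k^{\delta_k}\setminus Q_k).\tag{8}$$

For $k=0$ the set in (8) is empty.

Suppose (8) holds, and let $x\in F\cap Q_k^{\delta_k}$ satisfy $f(x)+\tau_k\|x-x_k\|\le f(x_k)$. Then $x\in Q_k$, and the triangle inequality shows that (8) holds with $x$ in place of $x_k$. By the choice of $\delta_k$, this observation applies to $x'$, to each subsequent descent step (where $\tau_k=0$), and to the output of Step 1. In particular, $x_{k+1}\in Q_k\cap F$, so Step 5 can be executed.

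Now let $y\in F\cap(Q_{k+1}^{\delta_{k+1}}\setminus Q_{k+1})$. If $y\notin Q_k$, the required inequality follows from the observation and $\tau_{k+1}\ge\tau_k$. Otherwise $y\in Q_k\cap(C^{\delta_k}\setminus C)$, which was scanned. By (6) and the triangle inequality,

$$f(y)+\tau_k\|y-x'\|\ge f(x')-\eta_k.\tag{9}$$

If $n\le\nu+3$, then $\|y-x'\|\ge s_k/(4K)$, so the increase in $\tau$ adds at least $2\eta_k$ to the left side. If $n\ge\nu+4$, then $f(x_{k+1})<f(x')-\eta_k$. In both cases (8) follows for $k+1$.

Finally, let $x$ be the output of Step 1. As in (9), $f(y)+\tau_k\|y-x\|\ge f(x)-\varepsilon^2/2$ on $Q_k\cap F$. By (8) for $x$, this also holds on $Q_k^{\delta_k}\cap F$, which contains $B(x,\varepsilon)\cap F$. Since $\tau_k\le\varepsilon/2$, the point $x$ is an $\varepsilon$-solution. □

**Lemma 2.2:** The Master Algorithm uses $O(\varepsilon^{-\nu-\gamma})$ evaluations if $n\ne\nu+2$, and $O(\varepsilon^{-\nu}\log^{\nu+1}(1/\varepsilon))$ if $n=\nu+2$.

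**Proof:** The final scan costs $O(\varepsilon^{-\nu})$. There are $O(\log(1/\varepsilon))$ earlier iterations. In each of them $\varepsilon^2=O(\eta_k)$, so $\delta_k=O(\sqrt{\eta_k})$, and the boxes scanned have sides at most $2s_k$. Put $p=(n+\nu-2)/2$, and note that $\beta p<1/4$.

*Case 1:* $n\le\nu+3$. Here $\sqrt{\eta_k}=O(s_k)$, so by (5) iteration $k$ costs

$$O(s_k^{n-2}\eta_k^{-p})=O\big(\varepsilon^{-\nu}(s_k/\varepsilon)^{(n-2-\nu)/2}a_k^{-p}\big).$$

For $n\le\nu+1$, the bound $a_k\ge(\varepsilon/s_k)^\beta$ makes this $O(\varepsilon^{-\nu}(\varepsilon/s_k)^{1/4})$. For $n=\nu+2$ it is $O(\varepsilon^{-\nu}\log^\nu(1/\varepsilon))$. For $n=\nu+3$, the bound $a_k\ge s_k^\beta$ makes it $O(\varepsilon^{-\nu-1/2}s_k^{1/4})$. Summation over $k$ gives the result.

*Case 2:* $n\ge\nu+4$. Step 4 costs $O(s_k^\beta\varepsilon^{-\nu-\gamma}+\varepsilon^{-\nu})$. Step 3 costs

$$O(\eta_k^{-\nu/2}+s_k^{n-2}\eta_k^{-p})=O(\varepsilon^{-\nu}+s_k\varepsilon^{-(2-\gamma)p}).$$

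Since $(2-\gamma)p=\nu+\gamma$ and $\gamma>0$, summation again gives the result. □

Together, these lemmas give the upper bound.

**Theorem 2.1:** Let $n\ge2$ and $\nu\ge1$ be fixed. Under Assumptions 2.1 and 2.2, for all sufficiently small $\varepsilon$, the Master Algorithm finds an $\varepsilon$-solution with $O(\varepsilon^{-\nu-\gamma})$ evaluations if $n\ne\nu+2$, and with $O(\varepsilon^{-\nu}\log^{\nu+1}(1/\varepsilon))$ evaluations if $n=\nu+2$. □

## 3. The Lower Bound

In this section $L\ge1500$ and $\sigma\le1/10$. Write $z=(u,t)\in\mathbb R^{n-1}\times\mathbb R$. All our problems have

$$f(z)=1500\,t,\qquad\phi^\ell(z,\omega)=g(u,\omega)-t,\quad\ell=1,\dots,q.\tag{10}$$

**Proposition 3.1:** (i) Suppose that $\nabla g$ has norm at most 8 and Lipschitz constant 8 for $\|u\|\le2$. Suppose also that $0\le g\le1/10$ and $\|\nabla_ug\|\le1/10$ for $\|u\|\le1$. Then (10) satisfies Assumptions 2.1 and 2.2.

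(ii) $N(\varepsilon)\ge\lfloor1/(2\varepsilon)\rfloor^\nu$.

**Proof:** (i) Assumption 2.1 is clear, and $(0,1/2)$ is feasible. For $z\in F$ let $d=(0,1/2)-z$, so that $\|d\|\le3/2$. If $\phi^0\ge-1/10$, then $\langle\nabla\phi^0,d\rangle=t-2\|z\|^2\le-4/5$. If $\phi^1\ge-1/10$, then $t\le1/5$ and $\langle\nabla_z\phi^1,d\rangle\le-1/5$. Normalize $d$; if $d=0$, neither case occurs and any unit vector serves.

(ii) This is the classical hidden bump argument [Ref. 16]. Run the algorithm with $g=0$. Its output must have $t<\varepsilon^2$. If it makes fewer evaluations than stated, some open ball in $\Omega$ of radius $\varepsilon$, with center $\omega_0$, contains no evaluated $\omega$. The function $g=\varepsilon^2\max\{0,1-\|\omega-\omega_0\|^2/\varepsilon^2\}^2$ gives the same answers and makes the output infeasible. □

From now on $n\ge\nu+3$. We magnify $u$ and $\omega$ by $R\triangleq3/\varepsilon$ and work in $\mathbb R^{n-1}\times\mathbb R^\nu$, with $\pi$ the projection on the first factor.

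A *well* $(b,v)$, with position $b$ and level $v\ge0$, is the function $v+\|\cdot-b\|^2$. The resisting oracle keeps a growing family of wells, with infimum $\Phi$. It answers with the value and gradient of

$$\chi(x)\triangleq\max_y\{\Phi(y)-2\|y-x\|^2\}.\tag{11}$$

This is the regularization of Lasry and Lions [Ref. 17].

**Proposition 3.2:** (i) The maximizer $y(x)$ in (11) is unique, and $\nabla\chi(x)=4(y(x)-x)$ has Lipschitz constant 4.

(ii) If added wells leave $\Phi(y(x))$ unchanged, they leave $\chi(x)$ and $\nabla\chi(x)$ unchanged.

(iii) If added wells lower $\Phi$ by at most $h^2$ everywhere, they move $y(x)$ by at most $h$.

**Proof:** The function $\Phi-\|\cdot\|^2$ is concave. Hence the maximand in (11) is strongly concave, and its value at $y$ is at most $\chi(x)-\|y-y(x)\|^2$. This gives uniqueness and (iii).

The function $\chi+2\|\cdot\|^2$ is convex, being a supremum of affine functions. The function

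$$\chi(x)-2\|x\|^2=\max_y\{\Phi(y)-\|y\|^2-\|y-2x\|^2\}$$

is concave, since the maximand is jointly concave. These two facts imply that $\chi$ has a 4-Lipschitz gradient. The formula for it follows because $\Phi(y(x))-2\|y(x)-\cdot\|^2$ touches $\chi$ from below at $x$. In (ii), the old maximizer remains a maximizer. □

After answering at $x$, the oracle *freezes* the point $y(x)$. A well is *admissible* if adding it would not lower $\Phi$ at any frozen point. Only admissible wells will be added, so all answers will agree with the final $\chi$.

A *column* $(a,v)$, with $a\in\mathbb R^{n-1}$, consists of all wells $((a,\omega),v)$, $\omega\in\mathbb R^\nu$. The other wells added will be called *pits*. Columns determine the max function, and pits conceal it. Define

$$\Psi(u)\triangleq\inf_{\text{columns}}\{v+\|u-a\|^2\},\qquad G(u)\triangleq\max_{y\in\mathbb R^{n-1}}\{\Psi(y)-2\|y-u\|^2\}.\tag{12}$$

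Thus $\Phi\le\Psi\circ\pi$. One column $(\bar a,\bar v)$ is called the *sink*. Initially it is the only column. Further columns are added by three operations.

- *Flooding* along a polygonal path from $\bar a$ adds a column of level $\bar v+s$ at each arc length $s$.
- *Moving* along such a path adds a column of level $\bar v-s$ at each arc length $s$. The last one becomes the sink.
- *Lowering* adds a column of lower level at $\bar a$, which becomes the sink.

Each operation preserves the following property, by reversal or concatenation of paths.

**(D)** From every column $(a,v)$ there is a polygonal path to $\bar a$, of length at most $v-\bar v$, whose point at arc length $s$ carries a column of level at most $v-s$.

**Lemma 3.1:** Suppose that the columns have positions in $B(0,R/2)$ and bounded levels. If $\|u-\bar a\|>5/2$, there is a $u'$ with

$$\|u'-u\|\le5/2,\qquad\|u'\|\le\max\{\|u\|,R/2\},\qquad G(u')\le G(u)-1/2.$$

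**Proof:** Replace the set of columns by its closure, which does not change $\Psi$. By (D) and compactness, each column $(a,v)$ with $\|a-\bar a\|>1$ has a column of level at most $v-1$ within distance 1. Note also that any bound $\Psi\le v+\|\cdot-a\|^2$ implies $G\le v+2\|\cdot-a\|^2$.

Let $y$ be the maximizer in (12), and let $A$ be the convex hull of the positions of the columns attaining $\Psi(y)$. For $a\in A$,

$$\Psi\le\Psi(y)-\|y-a\|^2+\|\cdot-a\|^2,$$

because this holds for those columns and the right side is affine in $a$. Hence

$$G\le\Psi(y)-\|y-a\|^2+2\|\cdot-a\|^2\qquad\forall a\in A.\tag{13}$$

The optimality condition for $y$ says that $a^*\triangleq2u-y\in A$. Put $d=\|y-u\|=\|u-a^*\|$, so that $G(u)=\Psi(y)-2d^2$.

*Case 1:* $d\ge1/2$. Move from $u$ a distance $1/2$ toward $a^*$. By (13), $G$ decreases by at least $2d-1/2\ge1/2$.

*Case 2:* $d<1/2$. It suffices to obtain $G(u')\le\Psi(y)-1$. If $A$ contains a point at distance exactly 1 from $y$, take it as $u'$ and use (13). Otherwise, since $A$ is convex and $\|y-a^*\|<1$, all of $A$ is within distance 1 of $y$. A column $(a,v)$ attaining $\Psi(y)$ then has $\|a-u\|<3/2$, $v\le\Psi(y)$ and $\|a-\bar a\|>1$. Take for $u'$ the position of a column of level at most $v-1$ within distance 1 of $a$. □

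We now fix the scales. Let $\alpha=1/\gamma\in(1/2,2]$ and $\mu=\max\{1,\alpha\}$. By (2),

$$1+\mu(n+\nu-2)/2=\alpha(n-2).\tag{14}$$

Let $H_j=2^{\alpha j}$, and let $J$ be the largest integer with $28H_J\le R$. Set $\kappa=n+\nu+6$ and

$$D_j=10(j+1)2^{\mu j},\quad h_j=10\sqrt J\,2^{\mu j/2},\quad M_j=\frac{c_0}{J^2}\Big(\frac R{h_j}\Big)^\nu,\quad N_0=\Big\lfloor\frac{R^\nu}{J^{\kappa}}\Big\rfloor.\tag{15}$$

The constant $c_0=c_0(n,\nu)>0$ is chosen in Lemma 3.3. For $0\le j\le J$, direct calculation gives

$$\begin{gathered}H_{j+1}\le4H_j,\qquad H_j+10H_{j-1}\le10H_j,\qquad 2D_{j-1}+10H_j\le D_j,\\ 4h_{j-1}\le3h_j,\qquad D_j+10H_j+4h_j\le h_j^2\le10JD_j.\end{gathered}\tag{16}$$

In particular, $\sum_{i=0}^jh_i\le4h_j$. Since $\mu/2<\alpha$, we also have $h_J\le H_J$ for small $\varepsilon$.

The oracle will answer $2^JN_0$ queries. These form one *block* of rank $J$. Each block of rank $j\ge1$ is divided into two consecutive blocks of rank $j-1$, its children, each with $2^{j-1}N_0$ queries. A block is opened before its first query and closed after its last.

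**Opening a block of rank $j$.** The data are the current position $c$ of the sink, called the *hub*; the hub $c^+$ of the parent, with $\|c-c^+\|\le H_{j+1}$; and a finite union $\mathcal O\subset\mathbb R^{n-1}$ of closed balls, the *inherited obstacles*.

Define the *floor* of the block by $w=\bar v-D_j$. Let $V$ be the set of endpoints of polygonal paths from $c$ which have length at most $10H_j$ and miss $\mathcal O$. Flood along these paths, each extended by an arbitrary segment of length at most $4h_j$. By (16), every point of $V+B(0,4h_j)$ now carries a column of level at most $w+h_j^2$.

Set $U=V+B(0,3h_j)$ and $\mathcal O'=\emptyset$. Partition $\mathbb R^{n-1}$ into cubic cells of diameter $h_j$, and give each cell a counter equal to zero.

**Answering a query $x$.** For $j=J,J-1,\dots,0$, in this order, perform the following steps in the open block of rank $j$.

**Step 1:** Compute $y_j=y(x)$ for the current wells. Add one to the counter of the cell containing $\pi y_j$.

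**Step 2:** If this counter is at most $M_j$, add all pits $(b,w)$ with $\pi b\in U$ and $\|b-y_j\|\le5h_j$.

**Step 3:** Otherwise call the cell *saturated*. Delete from $U$ the closed ball of radius $6h_j$ about its midpoint, and add to $\mathcal O'$ the concentric closed ball of radius $9h_j$.

When all ranks have been treated, freeze $y(x)$ and answer.

**Closing a block at $p$.** Bring the sink to $p$ by moves, and lower it to the floor $w$. The paths will be specified in Lemma 3.5. □

Two consequences of these rules will be used repeatedly. First,

$$(V\setminus\mathcal O')+B(0,3h_j)\subset U.\tag{17}$$

Second, at all times after the opening, if $\pi b\in V+B(0,3h_j)$, then

$$\Psi(\pi y)\le w+\max\{h_j^2,\|y-b\|^2\}\qquad\forall y.\tag{18}$$

To see this, let $d=\|\pi y-\pi b\|$. The whole ball $B(\pi b,h_j)$ was flooded. If $d\le h_j$, then $\Psi(\pi y)\le w+h_j^2$. Otherwise the nearest point of this ball gives $\Psi(\pi y)\le w+h_j^2+(d-h_j)^2\le w+d^2$.

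Call an open block *safe* if every well $(b,v)$ with $\pi b\in U$ and $v\ge w$ is admissible. Adding admissible wells does not affect safety.

**Lemma 3.2:** If all open blocks are safe before a query, then the pits added are admissible, and all open blocks are safe after the answer.

**Proof:** The first assertion is immediate. By (18), the pits of rank $i$ lower $\Phi$ by at most $h_i^2$. By Proposition 3.2(iii), the newly frozen point $y$ therefore satisfies $\|y-y_j\|\le\sum_{i\le j}h_i\le4h_j$.

Suppose that, in the block of rank $j$, some $b$ with $\pi b\in U$ has $w+\|y-b\|^2<\Phi(y)$ after the answer. By (18), $\|y-b\|<h_j$, and so $\|b-y_j\|<5h_j$. If Step 2 was executed, the pit $(b,w)$ is already present. If Step 3 was executed, $\pi b$ has been deleted from $U$. Both cases are contradictory. □

**Lemma 3.3:** If $c_0$ is sufficiently small, then after all blocks have been closed,

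$$\max_{\omega\in[0,R]^\nu}\chi(u,\omega)=G(u)\qquad\forall u\in\mathbb R^{n-1}.\tag{19}$$

**Proof:** Fix $u$, and suppose that $y=(u,\omega)$ has $\Phi(y)<\Psi(u)$. Then some pit $(b,w)$, of some rank $j$, satisfies $w+\|y-b\|^2<\Psi(u)$. By (18),

$$\|y-b\|<h_j,\qquad w<\Psi(u)\le w+h_j^2.$$

The floors of distinct blocks of rank $j$ differ by at least $D_j$. By (16), at most $10J+1$ such blocks can satisfy the second condition.

The point $y_j$ which produced the pit is within $6h_j$ of $y$. It was therefore counted in one of the $O(1)$ cells meeting $B(u,6h_j)$. In each block, each cell produces pits on at most $M_j$ occasions, and each occasion accounts for a set of $\omega$ of volume at most $(12h_j)^\nu$. Summing over the $J+1$ ranks, we find that $\{\omega\mid\Phi(u,\omega)<\Psi(u)\}$ has volume $O(c_0R^\nu)$. For small $c_0$ it cannot cover $[0,R]^\nu$.

Now let $u^*$ be the maximizer defining $G(u)$, and choose $\omega\in[0,R]^\nu$ with $\Phi(u^*,\omega)=\Psi(u^*)$. Then $\chi(u,\omega)\ge G(u)$. The reverse inequality holds for all $\omega$, because $\Phi\le\Psi\circ\pi$. □

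It remains to show that the sink can always escape. We do so by averaging over its possible routes. Given $\|c-c^+\|\le H_{j+1}$, draw $p$ and $p^+$ independently and uniformly from $B(c,H_j)$ and $B(c^+,H_{j+1})$. Define random unions of segments by $W_{-1}=\emptyset$ and

$$W_j(c,c^+)\triangleq[c,p]\cup T_j,\qquad T_j\triangleq[p,p^+]\cup W_{j-1}(p,c),\tag{20}$$

with fresh draws in $W_{j-1}$. All probabilities below refer to these draws, with the obstacles held fixed.

**Lemma 3.4:** For small $\varepsilon$, a block of rank 0 has no saturated cell. In a block of any rank $j$, at any time, $\Pr(T_j\cap\mathcal O'\ne\emptyset)\le J^{-3}$.

**Proof:** A block of rank $j$ has at most $2^jN_0/M_j$ saturated cells. For $j=0$ this number is $O(J^{2+\nu/2-\kappa})$, which is less than 1.

The set $T_j$ consists of $2j+1$ segments, each of length at most $9H_j$. Two of their endpoints are exceptional: $p^+$ and, when $j\ge1$, the point drawn from $B(c,H_j)$ in $W_{j-1}(p,c)$. These two are independent of all other draws. Every other endpoint is $p$ plus a displacement independent of $p$.

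Consequently, the point dividing any one segment in a fixed ratio has the form $a\zeta+\xi$. Here $a\ge1/2$ is a constant, $\zeta$ is uniform in a ball of radius at least $H_j$, and $\xi$ is independent of $\zeta$. Such a point lies in a given ball of radius $2\rho$ with probability at most $(4\rho/H_j)^{n-1}$.

If a segment meets a ball of radius $\rho\le H_j$, then one of $\lceil9H_j/\rho\rceil+1$ equally spaced points on it lies in the concentric ball of radius $2\rho$. Hence $T_j$ meets the ball with probability $O(J(\rho/H_j)^{n-2})$. This bound is trivial for $\rho>H_j$. Taking $\rho=9h_j$ and using (14), we obtain

$$\Pr(T_j\cap\mathcal O'\ne\emptyset)=O\big(J^{3-\kappa}\,2^jh_j^{n+\nu-2}H_j^{-(n-2)}\big)=O\big(J^{3-\kappa+(n+\nu-2)/2}\big),$$

which is at most $J^{-3}$ for large $J$. □

Define $r_J=0$ and $r_{j-1}=(r_j+J^{-3})/(1-1/J)$ for $j=J,\dots,0$. All these numbers are $O(J^{-2})$, and hence at most $1/J$ for large $J$. Call a measurable subset of a ball *large* if it has at least the fraction $1-1/J$ of its volume.

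**Lemma 3.5:** Suppose that, when a block of rank $j$ is about to be opened,

(a) $\Pr(W_j(c,c^+)\cap\mathcal O\ne\emptyset)\le r_j$;

(b) all wells $(b,v)$ with $\pi b\in V+B(0,4h_j)$ and $v\ge w$ are admissible;

(c) all enclosing blocks are safe.

Then its queries can be answered using only admissible wells and keeping all open blocks safe. Afterwards there is a large set $E\subset B(c^+,H_{j+1})$ such that the block can be closed, using admissible wells, at any point of $E$.

**Proof:** By (b), the opening is admissible and the block is safe. Lemma 3.2 preserves safety. We use induction on $j$.

If $j=0$, answer the queries and put $E'=B(c,H_0)$.

Let $j\ge1$. For $p\in B(c,H_j)$, set $e(p)=1$ if $[c,p]$ meets $\mathcal O$. Otherwise let $e(p)$ be the probability that $W_{j-1}(p,c)$ meets $\mathcal O\cup\mathcal O'$, for the current $\mathcal O'$. By (a) and Lemma 3.4, the mean of $e$ is at most $r_j+J^{-3}$. Every large subset of $B(c,H_j)$ therefore contains a point with $e(p)\le r_{j-1}<1$. Call such a point *good*.

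Consider a child with a good hub $p$, inherited obstacles $\mathcal O\cup\mathcal O'$, and floor at least $w$. It satisfies (a) and (c). Since $[c,p]$ misses $\mathcal O$ and $H_j+10H_{j-1}\le10H_j$, its set $V$ is contained in the parent's $V\setminus\mathcal O'$. By (17), the inequality $4h_{j-1}\le3h_j$, and the safety of the parent, it also satisfies (b).

Choose a good $p$, and move the sink along $[c,p]$. This is admissible, since no cell is yet saturated and $[c,p]\subset V\subset U$. Open the first child and answer its queries. Its set of closing points is large, so close it at a point which is good for the updated $\mathcal O'$. Open the second child there and answer its queries. Both children have floors at least $w+D_j-H_j-2D_{j-1}\ge w$, as required. Let $E'$ be the large set of closing points of the second child.

For any $j\ge0$, let $E$ consist of those $p^+\in B(c^+,H_{j+1})$ for which some $p\in E'$ satisfies

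$$[c,p]\cap\mathcal O=\emptyset,\qquad[p,p^+]\cap(\mathcal O\cup\mathcal O')=\emptyset.\tag{21}$$

The set $E$ is relatively open. If its complement has relative volume $\vartheta$, then (21) fails for a random pair $(p,p^+)$ with probability at least $\vartheta(1-1/J)$. By (a) and Lemma 3.4, this probability is at most $r_j+J^{-3}$. Thus $\vartheta\le r_{j-1}\le1/J$, and $E$ is large.

To close at $p^+\in E$, take $p$ as in (21). If $j\ge1$, close the second child at $p$. If $j=0$, move along $[c,p]$, which lies in $U$ because no cell is saturated. Then move along $[p,p^+]$. This segment has length at most $9H_j$, so it lies in $V\setminus\mathcal O'\subset U$. The level of the sink has fallen by at most $H_j+2D_{j-1}+9H_j\le D_j$ since the opening. These moves, and the final lowering to $w$, are therefore admissible. □

We can now assemble the lower bound.

**Theorem 3.1:** Let $n\ge2$, $\nu\ge1$, $q\ge1$, $L\ge1500$ and $\sigma\le1/10$. There is a constant $c_1=c_1(n,\nu)>0$ such that, for all sufficiently small $\varepsilon$, every deterministic algorithm which finds $\varepsilon$-solutions under Assumptions 2.1 and 2.2 needs, on some problem, at least

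$$c_1\varepsilon^{-\nu}\quad\text{if }n\le\nu+2,\qquad\qquad\frac{c_1\,\varepsilon^{-\nu-\gamma}}{\log^{n+\nu+6}(1/\varepsilon)}\quad\text{if }n\ge\nu+3$$

evaluations.

**Proof:** The first case is Proposition 3.1(ii). For the second, start with the single column $(0,D_J)$. Open the block of rank $J$ with $c=c^+=0$ and $\mathcal O=\emptyset$. Its floor is 0, and the hypotheses of Lemma 3.5 hold trivially. Answer the algorithm according to (10), with

$$g(u,\omega)=\chi(Ru,R\omega)/(80R^2).$$

If the algorithm stops within $2^JN_0$ evaluations, with output $(u,t)$, supply arbitrary further queries to complete the block. Then close the block at a point $\bar a$ with $\|\bar a-Ru\|>5/2$, which is possible because $E$ is large. If the algorithm has not stopped, close at any point of $E$. By Proposition 3.2(ii), all answers agree with the final $g$.

All columns lie in $B(0,10H_J+4h_J)\subset B(0,R/2)$. The final sink has level 0, so $0\le\chi(x)\le2\|\pi x-\bar a\|^2$. A nonnegative function with a 4-Lipschitz gradient satisfies $\|\nabla\chi\|^2\le8\chi$. Hence $\|\nabla\chi(x)\|\le4\|\pi x-\bar a\|$. These bounds show that $g$ satisfies the hypotheses of Proposition 3.1(i).

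Suppose that the algorithm stopped and that its output $(u,t)$ is feasible. Put $\Delta=1/(160R^2)$. If $t>1/2$, then $(u,t-\Delta)$ is feasible. If $t\le1/2$, apply Lemma 3.1 at $Ru$ to obtain $u'$. By (19),

$$0\le G(u')/(80R^2)\le t-\Delta,\qquad\|u'/R\|^2+(t-\Delta)^2\le\max\{\|u\|^2,1/4\}+t^2\le1,$$

so $(u'/R,t-\Delta)$ is feasible. In either case there is a feasible point within distance $3/R=\varepsilon$ of the output whose cost is smaller by $1500\Delta>\varepsilon^2$. The output is therefore not an $\varepsilon$-solution.

A correct algorithm must thus make more than $2^JN_0$ evaluations on the final problem. Since $2^J\ge\frac12(R/28)^\gamma$ and $J=O(\log R)$, the theorem follows from (15). □

## Appendix A

Here we give the subalgorithm Scan. It builds a polyhedral outer approximation to $W\cap F$ cell by cell, minimizes over it, and restores feasibility.

### AI. Definitions

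For $0<h\le1$, let $\Omega_h$ be a regular grid in $\Omega$, including the boundary, with mesh at most $h$ and $O(h^{-\nu})$ points. A maximizer of $\phi^\ell(z,\cdot)$ lies in the relative interior of some face of $\Omega$, and the derivatives along that face vanish there. The same face contains a grid point within distance $\sqrt\nu\,h/2$. Thus replacing $\Omega$ by $\Omega_h$ changes $\psi(z)$ by at most $L\nu h^2/8$ (cf. [Ref. 5]). In particular, $\psi(z)$ can be computed to accuracy $\eta$ with $O(\eta^{-\nu/2})$ evaluations.

On a $c$-box with sides at most $h$ and midpoint $z_0$, let $\hat f$ be the linearization of $f$ at $z_0$, and define

$$\hat\psi(z)\triangleq\max_{\ell,\ \omega\in\Omega_h}\{\phi^\ell(z_0,\omega)+\langle\nabla_z\phi^\ell(z_0,\omega),z-z_0\rangle\}.\tag{A1}$$

With $C_1\triangleq L(\nu+n^2)$, we have on this box

$$|\hat\psi-\psi|\le C_1h^2,\qquad|\hat f-f|\le C_1h^2.\tag{A2}$$

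Let $C_2\triangleq4Ln/\sigma$ and $C_3\triangleq8C_1/\sigma$.

### AII. The Subalgorithm

**Data:** A $c$-box $W\subset B(c,3r/4)$ with sides at most $s\le1$, one of them at most $\delta$; $x\in\mathbb R^n$; $\tau\in[0,1]$; $\eta>0$.

**Step 0:** Define $h$ by $\eta=(2C_1+(L+1)C_3)h^2$. Divide $W$ into cells with sides at most $h$. Group them into rows parallel to a basis vector $e$ other than that of the designated short side. Write the axis of a row as $z(t)=z(0)+te$, $0\le t\le T$.

**Step 1:** In each row, start with $[a,b]=[0,T]$. While $b-a>h$, estimate $\psi(z((a+b)/2))$ to accuracy $\sigma(b-a)/20$. Remove the last quarter of $[a,b]$ if the estimate is nonpositive, and the first quarter otherwise.

**Step 2:** In each row, discard the cells lying entirely in $t<a-C_2h$, and accept the cells lying entirely in $t>b+C_2h$. In each remaining cell accept the points with $\hat\psi\le C_1h^2$. Let $\hat W$ be the accepted set. If it is empty, report that $W\cap F=\emptyset$ and stop.

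**Step 3:** Minimize $\hat f+\tau\|\cdot-x\|$ over the accepted part of each cell, and let $\hat y$ be the best minimizer. Return $y=\hat y+C_3h^2e$. □

**Theorem A1:** Under Assumptions 2.1 and 2.2, if $\eta$ is below a constant depending only on $n,\nu,L,\sigma$, the subalgorithm uses the number of evaluations in (5). It either reports correctly that $W\cap F=\emptyset$, or returns a point $y\in F$, within distance $\eta$ of $W$, which satisfies (6).

**Proof:** Take $\eta$ so small that $Lnh\le\sigma/2$ and $C_3h^2\le r/4$. By (4), the feasible parameters on an axis form a terminal subinterval of $[0,T]$. Let $t^*$ be its left endpoint, or $T$ if it is empty.

Step 1 keeps $t^*$ in $[a,b]$. Indeed, if the estimate is nonpositive, (4) shows that the point three quarters along the interval is feasible. If the point one quarter along is feasible, then $\psi\le-\sigma(b-a)/16$ at the midpoint, so the estimate cannot be positive.

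A point of the row with coordinate $t$ is within $nh$ of $z(t)$. If the point is feasible, then $\psi(z(t))\le Lnh$, and (4) gives $t\ge t^*-C_2h$. Conversely, if $t\ge t^*+C_2h$, then (4) gives $\psi(z(t))\le-Lnh$, and the point is feasible. Together with (A2), this shows that

$$W\cap F\subset\hat W\subset\{z\in W\mid\psi(z)\le2C_1h^2\}.\tag{A3}$$

By (4), the returned point is feasible. It is within $C_3h^2\le\eta$ of $W$. The linearization of $f$ contributes at most $2C_1h^2$ to the error in (6), and the final displacement at most $(L+1)C_3h^2$. Their sum is $\eta$.

There are $O((1+\delta/h)(1+s/h)^{n-2})$ rows. In each row, the costs in Step 1 form a geometric sum of order $h^{-\nu/2}$. Step 2 computes $\hat\psi$ on $O(1)$ cells, at cost $O(h^{-\nu})$. Step 3 needs $O(h^{-1})$ evaluations of $f$. Since $\nu\ge1$, the total is (5). □

## Conclusion

For smooth problems satisfying a uniform constraint qualification, the cost of nesting a search of $\Omega$ inside a local search for a design is given by (3). With at most $\nu+2$ design parameters, optimization costs no more than verification, up to logarithms. With more parameters it costs a definite power of $1/\varepsilon$ more. The schedule (7) attains this power by tying the mesh in $\Omega$ to the size of the region known to contain a solution.

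The result has limits. The constants in the upper bound grow at least exponentially with the dimensions, and only evaluations are counted, so we make no claim of practical efficiency. The powers of the logarithm in the two bounds do not match. For $n\ge\nu+3$, Theorem 3.1 does not cover randomized algorithms. Nor does it cover the weaker task of finding an approximate F. John point, which may be a saddle. We have not determined the exponent in either of these settings.
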